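# Near-Optimal Minimax Classifiers from Pairwise Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a label $Y$ must be predicted from discrete features $X_1,\ldots,X_d$, and that only the pairwise marginals of these variables are known. The minimax classifier has the smallest worst case error over all distributions with those marginals. Razaviyayn, Farnia and Tse approximated it within a factor of two under a separability condition, and conjectured that the general problem is NP-hard.

We give a polynomial time approximation scheme that needs no separability. It applies when the letter probabilities are bounded below, the feature covariance has bounded spectral norm, and the data contain any fixed positive amount of independent noise. It covers any fixed number of classes and any nonnegative loss matrix. The scheme rests on a dimension-free structure theorem: a $(1+\epsilon)$-optimal rule needs only the least squares scores and a bounded number of features. For binary labels and individually weak features, no spectral bound is needed, and the better of the Rényi classifier and a constant prediction is asymptotically minimax. Finally, neither the noise nor the spectral hypothesis can be dropped from the scheme. Without either one, it is NP-hard to distinguish minimax error near $0$ from minimax error near $1/2$. This proves the conjecture in a strong form.

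## 1 Introduction

High dimensional categorical data are often available only through low order statistics. A genetic study, for example, may release the association of each marker with a trait and the correlations between markers, while keeping individual records private. Many joint distributions agree with such a release. It is therefore natural to seek the classifier whose worst case error over all of them is smallest [1, 3].

How close can an efficient algorithm come to this classifier? The defining linear program has exponentially many variables. The Rényi classifier of Razaviyayn, Farnia and Tse [1] avoids it by solving a least squares problem, and is within a factor of two of optimal under a *separability* condition. That condition requires the fitted additive function to lie in $[0,1]$ at every feature vector. As we show in Section 5, it fails whenever many weak features add up to a substantial signal.

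In this work we replace the exponential program by one involving a bounded number of random variables, at an arbitrarily small cost. Our contributions are the following.

- A reduction of the minimax problem to a bounded set of features and the least squares scores. The same set works for every loss (Theorem 1).
- A $(1+\epsilon)$-approximation of the minimax classifier for noisy marginals with bounded covariance spectrum (Theorem 2). The method also approximates the minimum mutual information and the minimum Hirschfeld–Gebelein–Rényi (HGR) correlation.
- A closed form for the minimax error, attained asymptotically by least squares, when the marginals are noisy and each feature is weak (Theorem 3).
- A proof that no nontrivial approximation is possible under the noise hypothesis alone or the spectral hypothesis alone (Theorem 4).

**Related Work:** The closest work is [1], which builds on the minimum HGR principle of [2]. The Discrete Chebyshev Classifier [3] uses marginals of triples $(X_i,X_j,Y)$ and attains a factor of two for tree structures. The minimum mutual information principle is due to [4], and the minimax probability machine [5] treats real features with given class means and covariances. Later minimax methods either fix the whole feature distribution to the empirical one [6], or have exact formulations with constraints indexed by all feature vectors [7]. We know of no earlier approximation scheme for the full set of pairwise marginals. Our hypotheses neither imply nor follow from separability.

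Hardness is known for recovering model parameters from marginals [8, 9], and for computing exact bounds on a union probability from feasible marginals [10]. These results do not concern the approximability of classification error.

We borrow several ideas. Separating a few influential coordinates from many weak ones is familiar from the study of threshold functions [11]. Cutting at a random layer is due to Baker [12], and inverting the arcsine law is due to Krivine [13]. The hardness proof uses the randomized tableaux of zero-knowledge proofs [14, 15, 16] and the self-reduction of [20]. Locally simulatable proofs were applied to quantum marginals in [17], and probabilistically checkable proofs to pairwise marginals in [18]. Moment matching was used against learners of halfspaces in [19].

## 2 Problem Formulation

Let $X_i\in\mathcal X_i$ and $Y\in\mathcal Y$ take values in finite alphabets. The input $\mu$ consists of rational probability tables for all pairs $(X_i,X_j)$ and $(X_i,Y)$. Let $\mathcal C(\mu)$ be the set of joint distributions with these tables. We always assume that $\mu$ is *feasible*, meaning $\mathcal C(\mu)\neq\emptyset$. No member of $\mathcal C(\mu)$ is given to the algorithm.

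Write $\pi_i$ and $\pi_Y$ for the one-variable marginals. We call $\mu$ *$\alpha$-balanced* if all their entries are at least $\alpha$. Every alphabet then has at most $1/\alpha$ letters.

Fix a finite set of actions and a rational loss matrix $\ell\ge0$. The main example is the 0–1 loss, whose risk is the misclassification rate. For a randomized rule $\delta$, define
$$
e(\delta;\mu)=\max_{P\in\mathcal C(\mu)}\mathbb E_P\,\ell(\delta(\mathbf X),Y),\qquad e^*(\mu)=\min_\delta e(\delta;\mu).
$$

**Spectrum.** Let $W_{ia}=\mathbf 1\{X_i=a\}-\pi_i(a)$, and let $\Sigma=\mathbb E[\mathbf W\mathbf W^T]$. This matrix is determined by $\mu$. Bounding it block by block gives
$$\|\Sigma\|\le\max_i\sum_j\rho(X_i,X_j),$$
where $\|\Sigma\|$ is the spectral norm and $\rho$ is the HGR (maximal) correlation. Thus summable decay of correlations bounds $\|\Sigma\|$ independently of $d$.

**Noise.** Let $\mu^{\rm ind}$ be the tables of the product distribution $\pi_1\otimes\cdots\otimes\pi_d\otimes\pi_Y$, and put
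$$
\mu_\epsilon=(1-\epsilon)\mu+\epsilon\mu^{\rm ind}.
$$
This keeps the one-variable marginals and multiplies all covariances between distinct variables by $1-\epsilon$. We call $\mu$ *$\eta$-noisy* if $\mu=\nu_\eta$ for some feasible $\nu$.

For example, take arbitrary data and pass each variable, including the label, through its own independent channel with all transition probabilities at least $t$. Each channel can be implemented by drawing from its output marginal with probability $t$, and otherwise applying another channel with the same output marginal. The resulting tables are therefore $\eta$-noisy with $\eta=1-(1-t)^2$.

**Generalized entropy.** For a continuous concave function $\phi\ge0$ on the distributions over $\mathcal Y$, define
$$
H(P)=\sum_{\mathbf x}P(\mathbf x)\,\phi\big(P(\cdot\mid\mathbf x)\big),\qquad H^*(\mu)=\max_{P\in\mathcal C(\mu)}H(P).
$$
If $\phi(p)=\min_a\sum_y p_y\ell(a,y)$, then $H$ is the Bayes risk, and $H^*=e^*$ by the minimax theorem.

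The same formula defines $H$ on nonnegative measures. It is nonnegative and homogeneous, and it is superadditive because $\phi$ is concave. Consequently, $H$ cannot decrease when we add a nonnegative measure, or when we pass the features through a channel that does not see the label.

**Lemma 1.** *If $\mu$ is $\eta$-noisy and $0<\epsilon\le1/2$, then*
$$
\frac{H^*(\mu_\epsilon)}{1-\epsilon}\le\Big(1+\frac{2\epsilon}{\eta}\Big)H^*(\mu).
$$

*Proof.* Write $\mu=\nu_\eta$. Then $\mu_\epsilon=\nu_{\eta'}$ with $\eta'=(1-\epsilon)\eta+\epsilon$, and $\mu=(\eta/\eta')\mu_\epsilon+(1-\eta/\eta')\nu$. Hence $H^*(\mu)\ge(\eta/\eta')H^*(\mu_\epsilon)$. Finally, $\eta'/(\eta(1-\epsilon))\le1+2\epsilon/\eta$. ∎

## 3 Worst Case Error Minimization by Feature Selection

Let $\mathcal H$ be the span of the variables $W_{ia}$, with inner product $\langle f,g\rangle=\mathbb E[fg]$. We identify functions whose difference has norm zero. Let $S_y\in\mathcal H$ be the centered *least squares score* of class $y$, characterized by
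$$
\langle f,S_y\rangle=\mathbb E\big[f\,\mathbf 1\{Y=y\}\big]\qquad\text{for all }f\in\mathcal H. \tag{1}
$$
All these expectations are determined by $\mu$. For a set $B$ of features, let $V(B)$ be the span of the scores $S_y$ and of the $W_{ia}$ with $i\in B$.

The following procedure starts from the scores and repeatedly adds the features that are noticeably correlated with the current space.

> **Algorithm 1: Minimax Feature Selection**
>
> Input: $\alpha$-balanced marginals $\mu$, a bound $K\ge\max\{1,\|\Sigma\|\}$, and $\epsilon\in(0,1/2]$, with $\alpha,K,\epsilon$ rational.
>
> 1. Set $\tau=\epsilon\alpha^3/16$, $R=\lceil192K/(\epsilon\alpha^2)\rceil$ and $B_0=\emptyset$.
> 2. For $r=0,\ldots,R-1$, let $\Pi_r$ be the orthogonal projection onto $V(B_r)$, let $k_r=\dim V(B_r)$, and set
> $$B_{r+1}=B_r\cup\{j:\ k_r\|\Pi_rW_{ja}\|^2>\tau^2\text{ for some }a\}.$$
> 3. Return $B=B_R$.

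We next define a minimax problem on the selected features and the scores. Let $T_1,\ldots,T_k$ be an orthogonal basis, with rational coefficients, of the orthogonal complement of $\operatorname{span}\{W_{ia}:i\in B\}$ in $V(B)$. Since $\sum_yS_y=0$, we have $k\le|\mathcal Y|-1$.

To make the problem finite, choose a rational $t_l\in[\|T_l\|/2,\|T_l\|]$ and use the grid
$$
\Gamma_l=\{0\}\cup\big\{\pm(t_l/R)(1+1/R)^j:\ 0\le j\le J\big\}.
$$
Here $J$ is the least nonnegative integer for which every grid spans the range of its function $T_l$. Round each $T_l(\mathbf x)$ to one of its two neighboring grid points, independently and without bias, and call the result $\widetilde T_l$. The relevant gap has length at most $\max\{\|T_l\|,|T_l(\mathbf x)|\}/R$, so
$$
\|T_l\|^2\le\mathbb E\,\widetilde T_l^{\,2}\le(1+1/R)\|T_l\|^2. \tag{2}
$$

Define $\mathcal C_B$ to be the polytope of distributions of $(\mathbf X'_B,\mathbf T',Y')$ on $\prod_{i\in B}\mathcal X_i\times\prod_l\Gamma_l\times\mathcal Y$ with the following property. All first and second moments, including mixed moments, of
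$$
W'_{ia}\ (i\in B),\qquad T'_l,\qquad \mathbf 1\{Y'=y\}
$$
equal those of their unprimed counterparts, except that $\mathbb E\,T_l'^2$ may lie anywhere in the interval in (2). Put $H_B=\max_{P'\in\mathcal C_B}H(P')$, where the features are now $(\mathbf X'_B,\mathbf T')$.

**Theorem 1.** *The set returned by Algorithm 1 satisfies $|B|\le\big(2K/(\alpha\tau)^2\big)^{2^R}$, a bound independent of $d$. For every continuous concave $\phi\ge0$,*
$$
H^*(\mu)\ \le\ H_B\ \le\ \frac{H^*(\mu_\epsilon)}{1-\epsilon}. \tag{3}
$$
*In particular, if $\mu$ is $\eta$-noisy, then $H_B\le(1+2\epsilon/\eta)H^*(\mu)$.*

*Proof.* See Supplement B. ∎

The upper bound is the main point. A distribution in $\mathcal C_B$ ignores the discreteness of all unselected features, and it need not extend to a member of $\mathcal C(\mu)$. We splice it with an arbitrary member of $\mathcal C(\mu)$ at a random stage of Algorithm 1. This gives a real random vector with nearly the right covariance. The next lemma converts such a vector into discrete features with exactly prescribed marginals.

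**Lemma 2.** *Let $\mu$ be $\alpha$-balanced and $0<\epsilon\le1/2$. Let $(X',Y')$ have a finitely supported law $P'$ with $Y'\sim\pi_Y$. Let $\mathbf Z=(Z_{ia})$ be finitely supported and conditionally independent of $Y'$ given $X'$, with $\sum_aZ_{ia}=0$ for every $i$. Suppose that:*

1. *$\mathbb E[Z_{ia}\mathbf 1\{Y'=y\}]=\mathbb E[W_{ia}\mathbf 1\{Y=y\}]$ for all $i,a,y$;*
2. *the variable $\xi=\max_{i,a}\big(-\pi_i(a)-Z_{ia}\big)_+$ satisfies $(\mathbb E\xi^2)^{1/2}\le\epsilon\alpha^3/8$;*
3. *$\|\mathbb E[\mathbf Z\mathbf Z^T]-\Sigma\|\le\epsilon\alpha^2/32$.*

*Then $H^*(\mu_\epsilon)\ge(1-\epsilon)H(P')$.*

*Proof.* See Supplement A. ∎

## 4 Computing a Near-Optimal Classifier

Let $\delta_B$ be a minimax rule for the class $\mathcal C_B$. Our classifier rounds the scores and applies this rule:
$$
\widehat\delta(\mathbf x)=\delta_B\big(\mathbf x_B,\widetilde{\mathbf T}(\mathbf x)\big).
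$$

**Theorem 2.** *Under the input conditions of Algorithm 1, the rule $\widehat\delta$ can be computed and evaluated in time $C(K,\alpha,\epsilon)\,n^{O(|\mathcal Y|)}$, where $n$ is the input length. It satisfies*
$$e(\widehat\delta;\mu)\le \frac{e^*(\mu_\epsilon)}{1-\epsilon}.$$
*If $\mu$ is $\eta$-noisy, then*
$$
e(\widehat\delta;\mu)\le\Big(1+\frac{2\epsilon}{\eta}\Big)e^*(\mu).
$$
*Hence minimax classification has a polynomial time approximation scheme for all fixed $K,\alpha,\eta>0$.*

*Proof.* The projections and the functions $T_l$ are obtained from $\mu$ by rational linear algebra. Their coefficients have polynomial bit length, so $\max_{\mathbf x}|T_l(\mathbf x)|/\|T_l\|\le2^{\operatorname{poly}(n)}$. Each grid therefore has $O(R\log R)\operatorname{poly}(n)$ points. Dualizing the maximization over $\mathcal C_B$ gives a linear program for $\delta_B$, solvable in the stated time. By the minimax theorem its value is $H_B$, with $H$ the Bayes risk.

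For every $P\in\mathcal C(\mu)$, the law of $(\mathbf X_B,\widetilde{\mathbf T},Y)$ belongs to $\mathcal C_B$. Indeed, independent unbiased rounding preserves all the required moments other than those covered by (2). Thus $e(\widehat\delta;\mu)\le H_B$, and Theorem 1 applies. ∎

**Remark 1.** Taking $\phi$ to be Shannon entropy approximates $\min_{P\in\mathcal C(\mu)}I(\mathbf X;Y)$, the objective of [4]. For binary labels, taking $\phi(p)=p_0p_1$ approximates the minimum HGR correlation, because $\rho(\mathbf X,Y)^2=1-H(P)/\operatorname{Var}(Y)$ by [1, Lemma 1]. For fixed $K,\alpha,\eta$, both values are obtained to any fixed additive accuracy from a convex program of polynomial size.

**Remark 2.** Our bound on $C(K,\alpha,\epsilon)$ is triply exponential in $R$, so Theorem 2 is a complexity result and we make no claim of practicality. The linear program does certify an upper bound on the worst case error for any choice of $B$, including a small one.

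## 5 Connection to the Rényi Classifier

Now let $Y\in\{0,1\}$ and use the 0–1 loss. Put $p=\pi_Y(1)$ and $S=S_1$. The least squares fit is $L=p+S$, with residual
$$
\gamma=\mathbb E(Y-L)^2=p(1-p)-\|S\|^2.
$$
In its least squares form, the Rényi classifier predicts $1$ with probability $L^2/(L^2+(1-L)^2)$. At a point with label $y$ it errs with probability
$$
\frac{(y-L)^2}{L^2+(1-L)^2}\le2(y-L)^2.
$$
Its worst case error is therefore at most $2\gamma$, as noted in [1]. Choosing between this rule and the two constant rules guarantees error at most
$$
e_{\rm R}=\min\{2\gamma,\ p,\ 1-p\}.
$$

Let $\rho_{\rm lin}=\|S\|/\sqrt{p(1-p)}$, which is the lower bound of [2] on the HGR correlation. Assuming $\rho_{\rm lin}>0$, we compare the strongest single feature with the total linear signal through
$$
\lambda=\frac{\max_i\rho(X_i,Y)}{\rho_{\rm lin}}.
$$

**Theorem 3.** *Let $\mu$ be $\alpha$-balanced and $\eta$-noisy, with $\lambda\le\alpha^3/16$. Put $\Delta=16\lambda/(\alpha^3\eta)$. Then, with no assumption on $\Sigma$,*
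$$
e^*(\mu)\le e_{\rm R}\le(1+\Delta)\,e^*(\mu),
\qquad
\rho_{\rm lin}^2\le\min_{P\in\mathcal C(\mu)}\rho(\mathbf X,Y;P)^2\le\rho_{\rm lin}^2+\Delta.
$$

*Proof.* See Supplement C. ∎

For example, suppose each feature has correlation $O(d^{-1/2})$ with the label, while $\rho_{\rm lin},\alpha,\eta$ stay bounded below. Then the approximation ratio is $1+O(d^{-1/2})$.

**Remark 3.** Separability fails in this regime. It would give $L=\sum_i\zeta_i(X_i)\in[0,1]$ on the whole product alphabet, so the ranges of the $\zeta_i$ would have total length at most one. Their standard deviations would then sum to at most $1/2$, and
$$
\|S\|^2=\sum_i\operatorname{Cov}(\zeta_i(X_i),Y)\le\tfrac12\lambda\|S\|.
$$
Thus separability forces $\|S\|\le\lambda/2$, and the signal vanishes with $\lambda$.

## 6 Hardness of the General Problem

The noise and spectral hypotheses together permit an arbitrarily good approximation. Under either one alone, even a small advantage over a coin flip is out of reach.

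**Theorem 4.** *Consider binary labels and the 0–1 loss. For every $\epsilon\in(0,1/4)$ there are constants $\alpha,\eta,K>0$ for which the conclusions below hold on each of the following families of feasible, $\alpha$-balanced marginals:*

*(a) those with $\|\Sigma\|\le K$;*

*(b) those that are $\eta$-noisy and for which at most six eigenvalues of $\Sigma$ exceed $K$.*

*It is NP-hard to distinguish $e^*\le\epsilon$ from $e^*\ge1/2-\epsilon$. Moreover, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial time algorithm that is promised $e^*\le\epsilon$ can output a classifier with worst case error at most $1/2-\epsilon$. The classifier may be any randomized circuit. In family (a), both statements hold with $e^*=0$ in place of $e^*\le\epsilon$.*

*Proof.* See Supplement D. ∎

This proves the conjecture of [1, Section 3] that the minimax problem is hard even when the class of distributions is nonempty. It also excludes every constant approximation factor for general marginals.

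## Supplementary Material

### A. Proof of Lemma 2

Whenever every $\pi_i+\mathbf z_i$ is a probability vector, write $\Lambda[\mathbf z]=\bigotimes_i(\pi_i+\mathbf z_i)$. Under this product distribution,
$$
\mathbb E\,W_{ia}=z_{ia},\qquad \mathbb E\,W_{ia}W_{jb}=z_{ia}z_{jb}\quad(i\ne j). \tag{4}
$$

**Step 1: Realizing small covariances.** Let $D$ be a symmetric matrix indexed by the pairs $(i,a)$. Suppose that its diagonal blocks vanish, that every block has zero row and column sums, and that $\|D\|\le\alpha^2/8$. We construct a feature distribution with marginals $\pi_i$ and off-diagonal covariance blocks $D_{ij}$.

Put $G=4D/\alpha^2$, so that $\|G\|\le1/2$. Let $A=I+\sin(\pi G/2)$, with the sine taken entrywise. The spectral norm is submultiplicative for entrywise products, so the power series of the sine gives
$$\|A-I\|\le\sinh(\pi/4)<1.$$
Thus $A$ is positive definite with unit diagonal.

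Let $\boldsymbol\sigma$ be the vector of signs of a centered Gaussian with covariance $A$. The arcsine law gives $\mathbb E\,\boldsymbol\sigma\boldsymbol\sigma^T=(2/\pi)\arcsin A=I+G$, again entrywise. Set
$$
z_{ia}=\frac\alpha2\Big(\sigma_{ia}-\frac1{|\mathcal X_i|}\sum_b\sigma_{ib}\Big).
$$
Then $|z_{ia}|\le\alpha$, $\sum_az_{ia}=0$ and $\mathbb E\mathbf z=0$. Centering does not change the blocks $G_{ij}$, so $\mathbb E\,\mathbf z_i\mathbf z_j^T=D_{ij}$ for $i\ne j$. By (4), the mixture $\mathbb E\Lambda[\mathbf z]$ is the required distribution.

**Step 2: Rounding $\mathbf Z$.** Put $t=\xi/\alpha$ and $s=1+t$. Since $Z_{ia}\ge-\pi_i(a)-\xi\ge-s\pi_i(a)$, each $\pi_i+\mathbf Z_i/s$ is a probability vector. In particular $Z_{ia}/s\le1$, so each $\pi_i-\alpha\mathbf Z_i/s$ is also a probability vector.

Define weights
$$
w_-=\frac{s^2-s}{\alpha(1+\alpha)}\ge0,\qquad w_+=s+\alpha w_-\ge1.
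$$
They satisfy
$$
w_+-\alpha w_-=s,\qquad w_++\alpha^2w_-=s^2. \tag{5}
$$
Consider the nonnegative measure
$$
M(\mathbf x,y)=\mathbb E\Big[\mathbf 1\{Y'=y\}\big(w_+\Lambda[\mathbf Z/s](\mathbf x)+w_-\Lambda[-\alpha\mathbf Z/s](\mathbf x)\big)\Big].
$$
By (4) and (5), for $i\neq j$,
$$
\int W_{ia}\mathbf 1\{Y=y\}\,dM=\mathbb E[Z_{ia}\mathbf 1\{Y'=y\}],\qquad
\int W_{ia}W_{jb}\,dM=\mathbb E[Z_{ia}Z_{jb}]. \tag{6}
$$
Because $w_+\ge1$, the measure $M$ dominates the joint law of $Y'$ and a feature vector drawn from $\Lambda[\mathbf Z/s]$. That feature vector is the output of a channel applied to $X'$. Hence
$$H(M)\ge H(P').$$

The label marginal of $M$ is $\pi_Y+u$ for some $u\ge0$. We have $w_++w_--1=t+st/\alpha\le2(t+t^2)/\alpha$. Condition 2 gives $(\mathbb Et^2)^{1/2}\le\epsilon\alpha^2/8\le1$, and therefore
$$
\sum_yu_y\le\frac4\alpha(\mathbb Et^2)^{1/2}\le\frac{\epsilon\alpha}2.
$$

**Step 3: Correcting the marginals.** Put $v=\epsilon\pi_Y-(1-\epsilon)u$. Then $v\ge\epsilon\pi_Y/2$, so its total mass $|v|$ is at least $\epsilon/2$.

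Let $E$ be $\Sigma-\mathbb E\mathbf Z\mathbf Z^T$ with its diagonal blocks set to zero. This operation at most doubles the norm, so $\|E\|\le\epsilon\alpha^2/16$. Every block of $E$ has zero row and column sums. Step 1 therefore applies to $D=(1-\epsilon)E/|v|$ and gives a feature distribution $N$. Define
$$
P=(1-\epsilon)M+N\otimes v.
$$
Its label marginal is $\pi_Y$, so it is a probability distribution. By (6) and condition 1, for $i\neq j$,
$$
\mathbb E_P[W_{ia}\mathbf 1\{Y=y\}]=(1-\epsilon)\,\mathbb E_\mu[W_{ia}\mathbf 1\{Y=y\}],\qquad
\mathbb E_P[W_{ia}W_{jb}]=(1-\epsilon)\Sigma_{ia,jb}.
$$
Summing the first identity over $y$ gives $\mathbb E_PW_{ia}=0$. Thus $P\in\mathcal C(\mu_\epsilon)$. Finally, $H(P)\ge(1-\epsilon)H(M)\ge(1-\epsilon)H(P')$. ∎

### B. Proof of Theorem 1

**Size of $B$.** The map $\mathbf c\mapsto\sum c_{ia}W_{ia}$ has norm at most $\sqrt K$, and so does its adjoint. Hence $\sum_{j,a}\langle e,W_{ja}\rangle^2\le K$ for every unit vector $e\in\mathcal H$. Summing over an orthonormal basis of $V(B_r)$ gives
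$$\sum_{j,a}\|\Pi_rW_{ja}\|^2\le Kk_r.$$
Stage $r$ therefore adds at most $Kk_r^2/\tau^2$ features.

Put $b_r=|B_r|+1$ and $C_0=2K/(\alpha\tau)^2$. Since $k_r\le b_r/\alpha$, we obtain $b_{r+1}\le C_0b_r^2$. As $b_0=1$, it follows that $b_R\le C_0^{2^R}$.

**Lower bound in (3).** The channel $\mathbf X\mapsto(\mathbf X_B,\widetilde{\mathbf T})$ maps $\mathcal C(\mu)$ into $\mathcal C_B$, by independent unbiased rounding and (2). It cannot decrease $H$.

**Upper bound in (3).** Fix $P'\in\mathcal C_B$ and draw $(\mathbf X'_B,\mathbf T',Y')$ from it. Every $v\in V(B)$ is a linear combination of the $T_l$ and of the $W_{ia}$ with $i\in B$. Let $v'$ be the same combination of the primed variables. The moment constraints and the orthogonality of the $T_l$ give
$$
\mathbb Ev'=0,\qquad
\mathbb E[v'\mathbf 1\{Y'=y\}]=\langle v,S_y\rangle,\qquad
\|v\|^2\le\mathbb Ev'^2\le(1+1/R)\|v\|^2. \tag{7}
$$
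The last inequality also shows that $v\mapsto v'$ is a well-defined linear map, up to null sets.

Draw $\mathbf X$ from the feature marginal of any member of $\mathcal C(\mu)$, and draw $r$ uniformly from $\{0,\ldots,R-1\}$. These draws are independent of each other and of the primed variables. Unprimed elements of $\mathcal H$ are evaluated at $\mathbf X$. With $Q_r=I-\Pi_r$, define
$$
Z_{ia}=\begin{cases}W'_{ia},&i\in B_{r+1},\\[2pt](\Pi_rW_{ia})'+Q_rW_{ia},&i\notin B_{r+1}.\end{cases}
$$
By linearity, $\sum_aZ_{ia}=0$. Also, $\mathbf Z$ is conditionally independent of $Y'$ given $(\mathbf X'_B,\mathbf T')$. We verify the three conditions of Lemma 2.

*Condition 1.* Fix $r$. For $i\in B_{r+1}$, use (7) and (1). For $i\notin B_{r+1}$, the variable $Q_rW_{ia}$ is centered and independent of $Y'$. Since $S_y\in V(B_r)$,
$$
\mathbb E[Z_{ia}\mathbf 1\{Y'=y\}\mid r]=\langle\Pi_rW_{ia},S_y\rangle=\langle W_{ia},S_y\rangle,
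$$
as required.

*Condition 2.* Fix $r$. Features in $B_{r+1}$ contribute nothing to $\xi$. For the other features, $\pi_i(a)+W_{ia}\ge0$, so it suffices to bound $|Z_{ia}-W_{ia}|$. This difference vanishes if $k_r=0$. Otherwise, let $e_1,\ldots,e_{k_r}$ be an orthonormal basis of $V(B_r)$. Cauchy–Schwarz and the selection rule give
$$
|Z_{ia}-W_{ia}|^2\le\|\Pi_rW_{ia}\|^2\sum_m(e'_m-e_m)^2\le\frac{\tau^2}{k_r}\sum_m(e'_m-e_m)^2.
$$
The right side does not depend on $(i,a)$. By (7) and independence, its expectation is at most $(2+1/R)\tau^2$. Thus $(\mathbb E\xi^2)^{1/2}\le2\tau=\epsilon\alpha^3/8$.

*Condition 3.* Fix a unit vector $\mathbf c$ and put $f=\sum c_{ia}W_{ia}$. Let $g_r$ be the part of this sum with $i\in B_{r+1}\setminus B_r$, and let $h_r$ be the part with $i\notin B_{r+1}$. The layers $B_{r+1}\setminus B_r$ are disjoint, so
$$
\|f\|^2\le K,\qquad\sum_r\|g_r\|^2\le K.
$$
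Set $u_r=Q_rg_r$ and $a_r=\Pi_rf+u_r$. The part of $f$ indexed by $B_r$ is fixed by $\Pi_r$. Therefore, given $r$,
$$
\mathbf c^T\mathbf Z=a_r'+Q_rh_r,\qquad Q_rh_r=Q_rf-u_r.
$$
The two summands of $\mathbf c^T\mathbf Z$ are independent and centered. Moreover,
$$
\|a_r\|^2+\|Q_rh_r\|^2=\|f\|^2-2\langle u_r,f\rangle+2\|u_r\|^2.
$$
Since $\|a_r\|^2=\|\Pi_rf\|^2+\|u_r\|^2\le2K$, equation (7) yields
$$
\mathbb E[(\mathbf c^T\mathbf Z)^2\mid r]=\|f\|^2-2\langle u_r,f\rangle+2\|u_r\|^2+\beta_r,
\qquad0\le\beta_r\le\frac{2K}R. \tag{8}
$$

Now $u_r$ lies in $V(B_{r+1})$ and is orthogonal to $V(B_r)$. The vectors $u_0,\ldots,u_{R-1}$ are thus mutually orthogonal. Their sum $u$ satisfies $\|u\|^2=\sum_r\|u_r\|^2\le K$. Averaging (8) over $r$ gives
$$
\big|\mathbb E(\mathbf c^T\mathbf Z)^2-\mathbf c^T\Sigma\mathbf c\big|
\le\frac{2|\langle u,f\rangle|+2\|u\|^2+2K}{R}
\le\frac{6K}R\le\frac{\epsilon\alpha^2}{32}.
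$$
This holds for every unit vector $\mathbf c$, which proves condition 3.

Lemma 2 now gives $H^*(\mu_\epsilon)\ge(1-\epsilon)H(P')$. Maximizing over $P'$ proves (3). The final assertion follows from Lemma 1. ∎

### C. Proof of Theorem 3

Exchanging the labels if necessary, assume $p\le1/2$. Define a random variable $L'\in[0,1]$ as follows.

- If $2\gamma\le p$, let $L'$ equal $0,\frac12,1$ with probabilities $1-p-2\gamma$, $4\gamma$, $p-2\gamma$, respectively.
- If $2\gamma>p$, put $t=1-\gamma/p$. Since $\gamma\le p(1-p)$, we have $p\le t<1/2$. Let $L'=t$ with probability $p/t$, and $L'=0$ otherwise.

In both cases $\mathbb EL'=p$ and $\mathbb E[L'(1-L')]=\gamma$. Given $L'$, draw $Y'\sim\operatorname{Bernoulli}(L')$, and let $P'$ be the law of $(L',Y')$. Its Bayes error is $2\gamma$ in the first case and $p$ in the second, so it equals $e_{\rm R}$.

The centered variable $S'=L'-p$ satisfies $\mathbb ES'^2=\mathbb E[S'Y']=\|S\|^2$. Independently draw $\mathbf X$ from a member of $\mathcal C(\mu)$, and set
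$$
Z_{ia}=W_{ia}+\frac{\langle W_{ia},S\rangle}{\|S\|^2}(S'-S).
$$
This replaces the component of $\mathbf W$ along $S$ by an independent centered variable of the same variance. Hence $\sum_aZ_{ia}=0$, $\mathbb E\mathbf Z=0$ and $\mathbb E\mathbf Z\mathbf Z^T=\Sigma$. Also,
$$\mathbb E[Z_{ia}Y']=\langle W_{ia},S\rangle=\mathbb E[W_{ia}Y].$$
Conditions 1 and 3 of Lemma 2 follow.

An indicator has standard deviation at most $1/2$, so
$$
|\langle W_{ia},S\rangle|=|\operatorname{Cov}(W_{ia},Y)|\le\tfrac12\rho(X_i,Y)\sqrt{p(1-p)}\le\tfrac12\lambda\|S\|.
$$
Thus $\xi\le\lambda|S'-S|/(2\|S\|)$ and $\mathbb E\xi^2\le\lambda^2/2$. Condition 2 holds with $\epsilon=8\lambda/\alpha^3\le1/2$. Lemmas 1 and 2 give
$$H(P')\le(1+\Delta)H^*(\mu)\qquad\text{for every }\phi.$$

For the Bayes error, this reads $e_{\rm R}\le(1+\Delta)e^*(\mu)$. The inequality $e^*(\mu)\le e_{\rm R}$ was shown in Section 5.

For the product of the two label probabilities, $H(P)=\mathbb E_P\operatorname{Var}(Y\mid\mathbf X)$ and $H(P')=\gamma$. Write $\theta=H^*(\mu)$. The mean conditional variance is at most the least squares residual, so $\theta\le\gamma\le(1+\Delta)\theta$. In particular, $0\le\gamma-\theta\le\Delta p(1-p)$. The second claim follows because $\min_P\rho^2=1-\theta/(p(1-p))$ and $\rho_{\rm lin}^2=1-\gamma/(p(1-p))$. ∎

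### D. Proof of Theorem 4

We use two published results.

- **Bounded-occurrence gap 3SAT** [21]. There are a constant $c_0>0$ and a polynomial time map from formulas to 3CNF formulas in which each variable occurs at most five times. Satisfiable formulas remain satisfiable. For an unsatisfiable formula, every assignment violates at least a $c_0$ fraction of the output clauses. We call the outputs *gap formulas*.
- **Barrington's theorem** [14]. For every Boolean predicate $F$ there are indices $i(1),\ldots,i(m)$ and maps $g_t$ from a bit to the symmetric group $\mathfrak S_5$ such that $g_1(z_{i(1)})\cdots g_m(z_{i(m)})$ is the identity exactly when $F(\mathbf z)$ holds.

Use labels $\pm1$ and fix an integer $N\ge4/\epsilon$. Constants in $O(\cdot)$ depend only on $N$.

**Step 1: Two distributions with equal marginals and mostly opposite labels.** For $\sigma\in\{+1,-1\}$, draw $Y$ uniformly and set
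$$
(u,v)=Y\cdot\begin{cases}(\sigma,0)&\text{with probability }N/(N+2),\\(-2N\sigma,1)&\text{with probability }1/(N+2),\\(N\sigma,2)&\text{with probability }1/(N+2).\end{cases}
$$
Let $A_\sigma$ be the set of six possible values of $(u,v)$, and let $A_0=\{(\pm1,0)\}$. The means of $u$ and $v$ vanish, and $\mathbb E[uY]=\mathbb E[uv]=0$. The moments $\mathbb Eu^2$, $\mathbb Ev^2$ and $\mathbb E[vY]$ do not depend on $\sigma$.

Draw $\mathbf U\in\{\pm1\}^{4N}\times\{\pm1\}^4$ uniformly among the strings whose two blocks sum to $2u$ and $2v$. Call the law of $(\mathbf U,Y)$ so obtained $P_\sigma$. By exchangeability within blocks, its pairwise marginals are determined by the moments above. They are therefore the same for both signs $\sigma$. From now on, $u$ and $v$ denote half the block sums of $\mathbf U$.

Let $L_\sigma=\sigma u+(2N+1)v$. On the three displayed vectors it takes the values $1$, $1$ and $5N+2$. No two of these vectors are proportional, so some quadratic form $F_\sigma(u,v)$ equals $|L_\sigma|$ on $A_\sigma$. Put $G_\sigma=F_\sigma-YL_\sigma$. This is a quadratic polynomial in $(\mathbf U,Y)$, bounded by $O(1)$, and it vanishes almost surely under $P_\sigma$. On $A_\sigma$ it equals $0$ if $Y=\operatorname{sign}L_\sigma$, and is at least $2$ otherwise. Hence, at every point,
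$$
\mathbf 1\{Y\ne\operatorname{sign}L_\sigma\}\le G_\sigma+O(1)\,\mathbf 1\{(u,v)\notin A_\sigma\}. \tag{9}
$$

**Step 2: Constraints on the support.** Let $\psi_+$ and $\psi_-$ be gap formulas on disjoint variables. The *hidden bits* are their variables and two flags $f_+,f_-$. Impose the following constraints:

- for each clause of $\psi_\sigma$: if $f_\sigma=1$, the clause holds;
- either $(u,v)\in A_0$, or for some $\sigma$ both $f_\sigma=1$ and $(u,v)\in A_\sigma$.

Represent each hidden bit as the XOR of three *shares*. The *input bits* $\mathbf z$ are the shares and the coordinates of $\mathbf U$. Each constraint is one of $O(1)$ predicates, applied to $O(1)$ input bits.

For each constraint, take its Barrington representation and put $h_t^0=g_t(z_{i(t)})$. Randomize this row twice:
$$
h_t^k=(r_{t-1}^k)^{-1}h_t^{k-1}r_t^k,\qquad k=1,2,\quad t=1,\ldots,m.
$$
Here $r_0^k$ and $r_m^k$ are the identity. All other $r_t^k$ are uniform in $\mathfrak S_5$ and independent, with fresh choices for each constraint. One round maps any row with identity product to a uniformly random such row, since the randomizers are in bijection with the possible output rows.

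The *tableau* of the constraint consists of the cells $(r_{t-1}^k,h_t^{k-1},r_t^k)$ and the final row $(h_1^2,\ldots,h_m^2)$. Every input bit, every cell and every final row is one feature. The alphabets include only letters with the prescribed boundary randomizers and, for a final row, identity product.

A tableau is *consistent* if:

- neighboring cells agree on their common randomizer;
- the middle entry of each first-round cell is $g_t(z_{i(t)})$;
- the value $h_t^k$ computed from each cell agrees with the corresponding entry of the next cell or of the final row.

These are $O(1)$ checks, each on two features. If all pass, the products telescope and the constraint holds.

**Step 3: Computing the marginals without a witness.** Suppose $\psi_\sigma$ is satisfiable. Define a distribution $\widehat P_\sigma$ as follows. Draw $(\mathbf U,Y)\sim P_\sigma$. If $v=0$, set every hidden bit to zero. Otherwise, set $f_\sigma=1$, give $\psi_\sigma$ a satisfying assignment, and set the remaining hidden bits to zero. Draw uniformly random shares of the hidden bits, and then draw the tableaux. All constraints and checks hold.

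Say that an input bit *reads* itself, that a cell in column $t$ reads $z_{i(t)}$, and that a final row reads nothing. Given any $\mathbf z$ satisfying the constraints, the joint law of two features is an explicit function of the bits they read. This is immediate for cells and input bits. A final row is uniform and is independent of the input bits, the first-round cells and all other tableaux. A final row and a second-round cell of the same tableau are functions of the uniform row $h^1$ and the second-round randomizers. This covers all cases.

Any two distinct shares are independent, uniform, and independent of $(\mathbf U,Y)$. Together with Step 1, this shows that the pairwise marginals $\mu$ of $\widehat P_\sigma$ depend neither on $\sigma$ nor on the satisfying assignment. Each table is computed by an enumeration of constant size. Thus $\mu$ is computable in polynomial time from $\psi_+,\psi_-$, and it is feasible if at least one of them is satisfiable.

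Only $O(1)$ different one-variable laws occur. After deleting letters of probability zero, $\mu$ is therefore $\alpha$-balanced for a constant $\alpha>0$. The same holds for $\mu_\eta$.

Let $D$ be the law of the features under $\widehat P_\sigma$ conditioned on $v=0$. It does not depend on $\sigma$, and it can be sampled without a satisfying assignment. On this event, $Y=\sigma u$.

**Step 4: Soundness.** Suppose $\psi_\sigma$ is satisfiable and $\psi_{-\sigma}$ is not. Let $P\in\mathcal C(\mu_\eta)$, and decode the hidden bits from their shares. Each check involves two features and holds surely under $\mu$, so it fails under $P$ with probability at most $\eta$. Each constraint therefore fails with probability $O(\eta)$.

Whenever $f_{-\sigma}=1$, at least a $c_0$ fraction of the constraints from $\psi_{-\sigma}$ fail. Hence $P(f_{-\sigma}=1)=O(\eta)$. The last constraint then gives $P((u,v)\notin A_\sigma)=O(\eta)$. Also $\mathbb E_PG_\sigma=O(\eta)$, because this expectation is determined by the pairwise marginals and is zero under $\mu$. By (9),
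$$
e^*(\mu_\eta)\le e(\operatorname{sign}L_\sigma;\mu_\eta)=O(\eta).
$$
Fix a rational constant $\eta\in(0,\epsilon/2]$ for which this bound is at most $\epsilon$.

**Step 5: The two families.** Two features that do not lie in a common tableau are conditionally independent given $\mathbf z$. By Step 3, they are independent unless they read the same share or both read coordinates of $\mathbf U$. Every input bit other than the six flag shares is read by $O(1)$ features.

For each flag share $z$, viewed as a uniform sign, define a vector $\mathbf c$ by $c_{ia}=\mathbb E[W_{ia}z]$ if feature $i$ reads $z$, and $c_{ia}=0$ otherwise. Two features that read $z$ and do not lie in a common tableau have covariance block $\mathbf c_i\mathbf c_j^T$. Subtracting the six matrices $\mathbf c\mathbf c^T$ from $\Sigma$ leaves a symmetric matrix with $O(1)$ bounded nonzero entries per row. Its norm is $O(1)$.

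The same argument applies to $\mu_\eta$, with the rank-one matrices multiplied by $1-\eta$. By Weyl's inequality, all but six eigenvalues are at most a constant $K$. Thus $\mu_\eta$ belongs to family (b).

For family (a), give each constraint its own copy of every flag that it uses. Arrange the copies of each flag in a path, and add an equality constraint between consecutive copies. Share the copies and build the tableaux as before, and take $\eta=0$. Every input bit is now read by $O(1)$ features, so $\|\Sigma\|=O(1)$. Under any $P\in\mathcal C(\mu)$ all constraints hold almost surely, and all copies of a flag agree. Step 4 then gives $e^*(\mu)=0$.

**Step 6: The reductions.** In both families, $(1-\eta)N/(N+2)\ge1-\epsilon$. Whenever $\psi_\sigma$ is satisfiable, the class $\mathcal C(\mu_\eta)$ contains the mixture of $\widehat P_\sigma$, with weight $1-\eta$, and the product distribution. This mixture has a component of weight at least $1-\epsilon$ in which $\mathbf X\sim D$ and $Y=\sigma u$.

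To prove hardness of the value, fix a satisfiable $\psi_+$ and let $\psi_-$ encode the input formula. The marginals are always feasible. If $\psi_-$ is unsatisfiable, then $e^*\le\epsilon$ by Step 4. If it is satisfiable, average the two mixtures. The result has a component of weight at least $1-\epsilon$ whose label is uniform and independent of the features. Hence $e^*\ge(1-\epsilon)/2\ge1/2-\epsilon$.

Finally, suppose an algorithm finds a classifier as described in the theorem. Given a satisfiable formula, let $\psi_+$ and $\psi_-$ be the gap versions of its two restrictions on the first variable. Run the algorithm on $\mu_\eta$, stopping it at its polynomial time bound. If only $\psi_\sigma$ is satisfiable, the promise holds, and the output $\delta$ satisfies
$$
\Pr_{\mathbf X\sim D}\big(\delta(\mathbf X)\ne\sigma u\big)\le\frac{1/2-\epsilon}{1-\epsilon}\le\frac12-\frac\epsilon2.
$$
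A majority vote of $u\,\delta(\mathbf X)$ over independent samples from $D$ recovers $\sigma$, with failure probability exponentially small in the number of samples. If both restrictions are satisfiable, either answer is acceptable.

Fix the variable according to the answer and repeat with the next one. This finds a satisfying assignment with high probability. Accepting only when the final assignment satisfies the formula gives $\mathrm{NP}=\mathrm{RP}$. ∎
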